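# Incremental DoubleMaxMinOver Need Not Learn: Lower Bounds for Warm-Started Perceptron-like SVM Training

Claude

*Autonomous unpublished manuscript*

keywords: incremental learning, Support Vector Machine, warm start, learning curve, lower bound

***Abstract*—DoubleMinOver and DoubleMaxMinOver approach the maximum margin of a fixed training set as $\mathcal O(t^{-1})$. In their incremental mode, new patterns join the training set and the old coefficients are kept. We show that this mode can fail on independent, noise-free samples, although no pattern is discarded. For every $\varepsilon>0$ and any fixed number of steps per sample there is a fixed, linearly separable point set with the following property. For every large $n$, some distribution on it makes all iterates between sample $\varepsilon n$ and sample $n$ have test error at least $1/2-\varepsilon$, with probability $1-\varepsilon$ and for every bias. For prescribed, vanishing and non-summable relative step sizes, we prove that the worst-case test error at each fixed margin tends to zero if and only if the sample size is a slowly varying function of the total weight added. With unit steps, an $\mathcal O(1/N)$ error at every step requires a number of steps exponential in the sample size $N$. With a fixed number of steps per sample, an $\mathcal O(t^{-\beta})$ margin rate, $0<\beta\le1$, forces a worst-case test error $\Omega(N^{\beta-1})$, and this is tight. These results concern runs that are never restarted.**

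## I. Introduction

The maximum margin hyperplane of a Support Vector Machine (SVM) [2] can be found with very simple learning rules. MinOver [3] repeatedly adds the worst classified pattern to the weight vector. Martinetz, Labusch, and Schneegaß [1] gave this rule a bias (DoubleMinOver), a forgetting step (DoubleMaxMinOver), and a soft margin, and they proved an $\mathcal O(t^{-1})$ convergence of the margin.

They also recommend these rules for incremental learning. Their Remark 1 notes that convergence does not depend on the starting point. In their Fig. 5, groups of 25 patterns join the training set, the old coefficients are kept, and 100 further steps are made per group. This raises the question whether the guarantees can be extended to such a run. Does its test error tend to zero, as that of the exact SVM does?

There are reasons to expect so. The exact SVM can be maintained under insertions [4]. For smooth, strongly convex losses, warm-started variance-reduced methods keep up with the statistical accuracy of a growing sample at a small cost per pattern [5], [6]. On a fixed training set, DoubleMinOver is a Frank–Wolfe method with prescribed steps, for which Harks [7], [8] has recently obtained sharp rates. Normalized gradient descent also has an $\mathcal O(t^{-1})$ margin rate [9].

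On the other hand, warm starts can harm neural networks in experiments [10]. De Lange et al. [11] observed a temporary loss of accuracy after a change of task, the stability gap, even when all old samples are stored. The theory of Evron et al. [12] treats separable tasks that are learned one after another without replay. Lower bounds on the stability and generalization of gradient methods for nonsmooth convex losses are known in dimensions that grow with the run or the sample [13], [14]. We are not aware of an earlier lower bound for the present setting, in which there is a single distribution, all data remain available, and the dimension and the margin are fixed.

In this paper we answer the question in the negative and determine how much can be saved by other step sizes or by more training. Section II defines a family of rules that contains DoubleMinOver and DoubleMaxMinOver and leaves the choice of the forgotten patterns free. In Section III we show that one rare pattern can make these rules almost as bad as guessing during almost the entire run. Section IV gives a lower bound for general schedules on four points in $\mathbb R^3$. It also gives one fixed distribution, separable but without a positive margin, on which the error does not tend to zero. In Section V we prove an upper bound and obtain a necessary and sufficient condition for learning, together with two tight trade-offs. Section VI carries the examples with a fixed margin over to soft margins, wide Gaussian kernels, and normalized gradient descent.

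Several ingredients are borrowed. Lemma 1 adapts the norm estimate in Lemma 4 of [1]. A point of probability about $1/n$ is a standard device in sample complexity lower bounds [15]. The chain in Section III follows the idea of unlocking one coordinate at a time [16]. The upper bound combines Maurey's sampling argument [17] with a leave-out argument [2].

## II. Incremental DoubleMaxMinOver

Let $(\mathbf x_i,y_i)\in\mathbb R^D\times\{-1,1\}$, $i=1,2,\dots$, be independent samples from a distribution $P$ under which both labels occur. Since the algorithms need both classes, we start with two *seeds*, drawn independently from the two class-conditional distributions. The training set $\mathcal X_t$ of step $t$ consists of the seeds and the first $N(t)$ samples. The *schedule* $N(t)$ is deterministic, non-decreasing, and unbounded.

Step $t$ has a deterministic *gain* $g_t>0$. With $A_t=\sum_{s<t}g_s$, we assume throughout that
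$$A_t\to\infty,\qquad g_t/A_t\to0 .$$
The weight vector is $\mathbf w_t=\sum_i y_in_i\mathbf x_i$, and $y_i\mathbf w_t^T\mathbf x_i$ is the overlap of pattern $i$. Every pattern enters with $n_i=0$.

**Algorithm 1** (exact rule). In step $t=0,1,\dots$, compute the overlaps with $\mathbf w_t$ and do the following for each of the two classes:

1. Choose $q\in[0,1]$.
2. Add $(1+q)g_t$ to the coefficient of one pattern of minimum overlap among the patterns of $\mathcal X_t$ in this class.
3. Subtract a total of $qg_t$ from the coefficients of this class, in any way that keeps them non-negative.

For $g_t=1$ and $q=0$ this is DoubleMinOver. For $g_t=1$ and $q=1$, subtracting from the stored pattern of maximum overlap gives DoubleMaxMinOver. The coefficients of each class always sum to $A_t$.

*Notations:*

i) $\mathbf v_t=\mathbf w_t/A_t$. A *difference* of a training set is a positive pattern minus a negative pattern. Thus $\mathbf v_t$ is a convex combination of differences.

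ii) $\rho(\mathcal X)$ is the length of the shortest vector in the convex hull of the differences of $\mathcal X$. It equals twice the maximum margin.

iii) $n_t(\mathbf x)$ is the total coefficient of all copies of the point $\mathbf x$ before step $t$.

iv) $\operatorname{err}(\mathbf w,b)$ is the test error of the classifier that predicts $+1$ exactly if $\mathbf w^T\mathbf x>b$. We put $\operatorname{err}^*(\mathbf w)=\inf_b\operatorname{err}(\mathbf w,b)$.

v) $S(A)=N(t)$ for $A_t\le A<A_{t+1}$ is the sample size as a function of the total gain. It is *slowly varying* if $S(\lambda A)/S(A)\to1$ as $A\to\infty$ for every $\lambda>0$.

Two of our lower bounds tolerate inexact selection. For $\xi\ge0$, call a pattern *eligible* if its overlap exceeds the minimum of its class by at most $\xi A_t$. A *$\xi$-accurate* step may spread the amount $(1+q)g_t$ over the patterns of the class, provided that at most $\xi g_t$ goes to ineligible ones. A rule is $\xi$-accurate if all its steps are, from some data-independent time on. Exact rules are $\xi$-accurate for every $\xi$.

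### A. On the length of the weight vector

*Lemma 1:* Let all patterns have norm at most $R$, and let $\rho>0$ satisfy $\rho\ge\rho(\mathcal X_\sigma)$. Suppose that the steps $\sigma\le t<T$ are $\xi$-accurate with $g_t\le\eta A_t$. Then
$$\|\mathbf v_T\|\le\rho+\frac{\zeta}{\rho}+2R\frac{A_\sigma}{A_T},\qquad \zeta=(4+8R^2)\xi+18R^2\eta .$$

*Proof:* Let $m^\pm$ be the minimum overlaps of the two classes in step $t$. Their sum is the minimum of $\mathbf w_t^T\mathbf z$ over the convex hull of the differences of $\mathcal X_t\supseteq\mathcal X_\sigma$. Hence $m^++m^-\le\rho\|\mathbf w_t\|$.

A subtracted pattern has at least the minimum overlap of its class. An eligible pattern exceeds this minimum by at most $\xi A_t$, and any pattern exceeds it by at most $2R\|\mathbf w_t\|\le4R^2A_t$. Therefore
$$\mathbf w_t^T(\mathbf w_{t+1}-\mathbf w_t)\le g_t\left(\rho\|\mathbf w_t\|+(4+8R^2)\xi A_t\right).$$
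With $\|\mathbf w_{t+1}-\mathbf w_t\|\le6Rg_t$ we obtain
$$\|\mathbf w_{t+1}\|^2\le\|\mathbf w_t\|^2+2g_t\left(\rho\|\mathbf w_t\|+\zeta A_t\right).$$
Put $\lambda=\rho+\zeta/\rho$ and $B_t=2RA_\sigma+\lambda A_t$, so that $\zeta A_t\le(\lambda-\rho)B_t$. If $\|\mathbf w_t\|\le B_t$, then $\|\mathbf w_{t+1}\|^2\le B_t^2+2g_t\lambda B_t\le B_{t+1}^2$. Since $\|\mathbf w_\sigma\|\le B_\sigma$, induction proves the claim. ■

### B. On the arrival of a late pattern

Let $\mathcal Y_0\subseteq\mathcal Y$ be finite sets of labelled points, and let $\mathbf r\notin\mathcal Y$ be a further labelled point. We say that $\mathbf r$ *arrives $\xi$-late at step $\tau$* if there is a $\sigma<\tau$ such that:

- $\mathcal X_\sigma$ contains every point of $\mathcal Y_0$, $\mathcal X_{\tau-1}$ contains only points of $\mathcal Y$, and $\mathbf r\in\mathcal X_\tau$;
- $A_\sigma\le\xi A_\tau$, and all steps $t\ge\sigma$ are $\xi$-accurate with $g_t\le\xi A_t$.

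*Lemma 2:* Let $\mathbf a^+,\mathbf a^-\in\mathcal Y_0$ be a positive and a negative point, with $\mathbf d=\mathbf a^+-\mathbf a^-\ne0$. Suppose that $\mathbf d^T(\mathbf x-\mathbf a^+)>0$ for every other positive $\mathbf x\in\mathcal Y$, and $\mathbf d^T(\mathbf a^--\mathbf x)>0$ for every other negative $\mathbf x\in\mathcal Y$. Let $\delta>0$. For all sufficiently small $\xi$, a $\xi$-late arrival at step $\tau$ implies $n_\tau(\mathbf a^\pm)\ge(1-\delta)A_\tau$.

*Proof:* Let $\omega>0$ be a lower bound for the finitely many positive numbers in the hypothesis. Then
$$\|\mathbf d\|\,\|\mathbf v_\tau\|\ge\mathbf d^T\mathbf v_\tau\ge\|\mathbf d\|^2+\omega\left(2-\frac{n_\tau(\mathbf a^+)+n_\tau(\mathbf a^-)}{A_\tau}\right).$$
Lemma 1 with $\rho=\|\mathbf d\|$ gives $\|\mathbf v_\tau\|\le\|\mathbf d\|+\mathcal O(\xi)$, with a constant that depends only on $\mathcal Y$. Hence the bracket is $\mathcal O(\xi)$. ■

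## III. Failure During Almost the Entire Run

Forgetting could be expected to repair an outdated solution quickly. DoubleMaxMinOver can remove everything it has learned in $t$ steps within another $t$ steps. We defeat this with a chain of patterns, in which each pattern must collect a fixed share of the total weight before the next one becomes eligible.

### A. The chain

For $J\ge2$, choose $\mathbf u_1,\dots,\mathbf u_J\in\mathbb R^{J+1}$ with
$$\mathbf u_k^T\mathbf u_k=16^{-k},\qquad \mathbf u_i^T\mathbf u_k=-16^{-k}\quad(i<k).\tag{1}$$
Such vectors exist. After scaling to unit diagonal, the matrix in (1) has off-diagonal entries $-4^{-|i-k|}$. Their absolute values sum to at most $2/3$ in each row, so the eigenvalues of the scaled matrix are at least $1/3$.

Let $\mathbf u_0$ be a unit vector orthogonal to $\mathbf u_1,\dots,\mathbf u_J$. The positive points are
$$\mathbf p_1=\mathbf u_1-\tfrac14\mathbf u_0,\qquad \mathbf p_k=\mathbf u_k\quad(2\le k\le J),$$
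and the negative points are $\mathbf f=-\mathbf u_0$ and $\mathbf r=\mathbf u_0$. All of them lie in the unit ball.

For convex weights $\mu_k$, the eigenvalue bound and the Cauchy–Schwarz inequality give
$$\Big\|\sum_{k=1}^J\mu_k\mathbf u_k\Big\|^2\ge\frac13\sum_{k=1}^J\mu_k^216^{-k}\ge\frac1{3\sum_{k=1}^J16^k}\ge\frac{16^{-J}}4 .$$
Projecting along $\mathbf u_0$ thus shows that the classes are separable with margin at least $4^{-J-1}$. We let $\mathcal Y_0=\mathcal Y$ consist of all points except $\mathbf r$.

*Lemma 3:* For all sufficiently small $\xi>0$ the following holds for every run on these $J+2$ points. If $\mathbf r$ arrives $\xi$-late at step $\tau$, then
$$\mathbf v_t^T\mathbf f>\mathbf v_t^T\mathbf p_J+\xi\qquad\text{whenever}\qquad 3A_\tau\le A_t\le1.1^{J-1}A_\tau .$$

*Proof:* For $\mathbf d=\mathbf p_1-\mathbf f=\mathbf u_1+\frac34\mathbf u_0$ we have $\mathbf d^T\mathbf p_1=-1/8$ and $\mathbf d^T\mathbf p_k=-16^{-k}>-1/8$ for $k\ge2$. By Lemma 2 we may assume $n_\tau(\mathbf p_1)\ge\frac56A_\tau$. We also assume $\xi\le16^{-J}/20$.

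First we consider the positive class. Let $M_k(t)=\sum_{j\ge k}n_t(\mathbf p_j)$. If $k\ge2$ and $M_k(t)\le A_t/3$, then (1) gives
$$\mathbf v_t^T\mathbf p_k\le16^{-k}\left(\tfrac13-\tfrac23\right)=-\tfrac13\,16^{-k}.\tag{2}$$
For $j>k$ we always have $\mathbf v_t^T\mathbf p_j\ge-16^{-j}\ge-16^{-k}/16$. Hence no $\mathbf p_j$ with $j>k$ is eligible in such a step.

Put $t_1=\tau$. For $k\ge2$ let $t_k$ be the first $t\ge\tau$ with $M_k(t)>A_t/3$, or infinity if there is none. These times are non-decreasing in $k$. For $k<J$ and finite $t_k$ we have
$$M_{k+1}(t_k)\le A_{t_k}/6 .$$
Indeed, $M_{k+1}(\tau)\le A_\tau/6$, and each step $\tau\le t<t_k$ increases $M_{k+1}$ by at most $\xi g_t\le g_t/6$. Any step increases $M_{k+1}$ by at most $2g_t$. For finite $t_{k+1}$ it follows that
$$\tfrac13A_{t_{k+1}}<\tfrac16A_{t_k}+2\left(A_{t_{k+1}}-A_{t_k}\right),$$
which means $A_{t_{k+1}}>1.1A_{t_k}$. Thus every $t$ in the stated range satisfies $t<t_J$, and (2) yields $\mathbf v_t^T\mathbf p_J\le-16^{-J}/3$.

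Now we consider the negative class. Let
$$W_t=-\mathbf w_t^T\mathbf f=2n_t(\mathbf f)-A_t-\tfrac14n_t(\mathbf p_1).$$
The overlaps of $\mathbf f$ and $\mathbf r$ are $W_t$ and $-W_t$. If $t\ge\tau$ and $W_t>\xi A_t$, then $\mathbf f$ is ineligible and
$$W_{t+1}-W_t\le\left(2\xi-1+\tfrac14\right)g_t\le-g_t/2 .$$
If instead $W_t\le\xi A_t$, then $W_{t+1}\le W_t+4g_t\le5\xi A_t$. Since $W_\tau\le A_\tau$, induction gives
$$W_t\le\max\left\{A_\tau-\tfrac12(A_t-A_\tau),\;5\xi A_t\right\}.$$
For $A_t\ge3A_\tau$ we obtain $\mathbf v_t^T\mathbf f\ge-5\xi$. The claim follows from $6\xi<16^{-J}/3$. ■

### B. On the test error

*Theorem 1:* Suppose that $A_t\sim c\,N(t)^\nu$ for constants $c,\nu>0$, and let $0<\varepsilon<1/2$. There are $J=\mathcal O(1+\nu\log(1/\varepsilon))$, a number $\xi>0$, and distributions $P_n$ on the $J+2$ points above with the following property. For every $\xi$-accurate rule and all sufficiently large $n$, with probability at least $1-\varepsilon$ under $P_n$,
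$$\operatorname{err}^*(\mathbf w_t)\ge\tfrac12-\varepsilon\qquad\text{for all $t$ with }\ \varepsilon n\le N(t)\le n .$$

*Proof:* Put
$$\theta_2=4^{-1/\nu}\varepsilon,\qquad\lambda=\frac{\ln(3/\varepsilon)}{\theta_2},\qquad\theta_1=\frac{\varepsilon}{3\lambda}.$$
Let $J$ be minimal with $1.1^{J-1}\ge2\theta_1^{-\nu}=8\,(3\varepsilon^{-2}\ln(3/\varepsilon))^\nu$, and take $\xi$ from Lemma 3. Under $P_n$ the points $\mathbf f$ and $\mathbf p_J$ have probability $1/2-\varepsilon$ each, and $\mathbf r$ has probability $\lambda/n$. The remaining points share the rest equally.

Choose $\sigma$, independent of $n$, such that all steps $t\ge\sigma$ are $\xi$-accurate with $g_t\le\xi A_t$, and such that for all large $n$ the set $\mathcal X_\sigma$ contains $\mathcal Y$ with probability at least $1-\varepsilon/4$. Let $I$ be the index of the first sample equal to $\mathbf r$. Then
$$\Pr(I\le\theta_1n)\le\varepsilon/3,\qquad\Pr(I>\theta_2n)\to\varepsilon/3 .$$
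The negative seed equals $\mathbf r$ with probability $\mathcal O(1/n)$. For large $n$, with probability at least $1-\varepsilon$, none of these four exceptions occurs.

Assume this, and let $\tau$ be the first step with $N(\tau)\ge I$. From $N(\tau-1)<I\le N(\tau)$ and $A_\tau\sim A_{\tau-1}$ we get $A_\tau\sim cI^\nu$, uniformly for $\theta_1n<I\le\theta_2n$. Hence $\mathbf r$ arrives $\xi$-late when $n$ is large. For $\varepsilon n\le N(t)\le n$ we have
$$4-o(1)\le A_t/A_\tau\le(1+o(1))\,\theta_1^{-\nu}.$$
By Lemma 3, $\mathbf w_t$ ranks the negative point $\mathbf f$ above the positive point $\mathbf p_J$. Every bias misclassifies one of them. ■

*Remark 1:* The schedule of Fig. 5 in [1], continued indefinitely, has $\nu=1$. Larger $\nu$ covers a polynomially growing number of steps per sample. The points do not depend on $n$, and for fixed $\nu$ their margin is polynomial in $\varepsilon$. All iterates in the stated range reverse the same pair, so every average of these iterates fails as well.

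## IV. Failure in Three Dimensions

A shorter failure needs only three dimensions and a moderate margin. In this section the only negative point is the origin. Let $\mathcal Y^+$ be the set of positive points of $\mathcal Y$. It contains two distinguished non-zero points $\mathbf a$ and $\mathbf c$, and $\mathcal Y_0=\{0,\mathbf a,\mathbf c\}$. The late point $\mathbf r$ is now positive.

Put $h=\mathbf a^T\mathbf c$, $L=-\mathbf r^T\mathbf c$, and $m(\mathbf v)=\min\{\mathbf v^T\mathbf c,\mathbf v^T\mathbf r\}$. For $\delta\ge0$, let $\mathcal Q(\delta)$ be the set of convex combinations $\mathbf v=\mu_a\mathbf a+\mu_c\mathbf c+\mu_r\mathbf r$ with $\mu_a\ge2/5$ and $\mathbf v^T\mathbf c\le h+\delta$.

*Lemma 4:* Suppose that

i) $\mathbf a^T\mathbf x>\|\mathbf a\|^2$ for all $\mathbf x\in\mathcal Y^+\setminus\{\mathbf a\}$;

ii) $L\ge25h$;

iii) every $\mathbf v\in\mathcal Q(0)$ satisfies $m(\mathbf v)<0$, and $\mathbf v^T\mathbf x>m(\mathbf v)$ for all $\mathbf x\in\mathcal Y^+\setminus\{\mathbf c\}$.

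Then for all sufficiently small $\xi>0$ the following holds. If $\mathbf r$ arrives $\xi$-late at step $\tau$, if $1.05A_\tau\le A_T\le1.4A_\tau$, and if $\mathcal X_T$ contains only points of $\mathcal Y\cup\{\mathbf r\}$, then $\mathbf v_T^T\mathbf c<-\xi$.

*Proof:* Let $R$ bound the norms of the points. By i) and ii), $h$ and $L$ are positive. By iii) and compactness there is a $\delta_1>0$ such that every $\mathbf v$ within distance $\delta_1$ of $\mathcal Q(\delta_1)$ satisfies
$$m(\mathbf v)<-4\delta_1,\qquad \mathbf v^T\mathbf x>m(\mathbf v)+\delta_1\quad(\mathbf x\in\mathcal Y^+\setminus\{\mathbf c\}).\tag{3}$$
Take $\delta\le1/35$ sufficiently small in terms of $\delta_1$, $L$, and $R$. Then take $\xi\le\delta$ so small that Lemma 2 gives $n_\tau(\mathbf a)\ge(1-\delta)A_\tau$.

Let $O_t$ be the total coefficient of $\mathcal Y^+\setminus\{\mathbf a,\mathbf c\}$. Let $\mathbf w_t'$ be obtained from $\mathbf w_t$ by moving this coefficient to $\mathbf a$, and put $H_t=\mathbf c^T\mathbf w_t'$. We show by induction for $\tau\le t\le T$ that
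$$O_t\le\delta A_t,\qquad H_t\le\max\left\{(h+\delta R^2)A_\tau-0.9L(A_t-A_\tau),\;-\delta_1A_\tau\right\}.\tag{4}$$
Both inequalities hold for $t=\tau$. Assume them for some $t<T$. We have
$$n_t(\mathbf c)+n_t(\mathbf r)\le\delta A_\tau+2(A_t-A_\tau)\le\left(\delta+\tfrac47\right)A_t\le\tfrac35A_t .$$
Hence $\mathbf w_t'/A_t\in\mathcal Q(\delta_1)$, and the distance of this vector from $\mathbf v_t$ is at most $2R\delta\le\delta_1$. By (3) only $\mathbf c$ and $\mathbf r$ can be eligible. Thus $O_t$ grows by at most $\xi g_t$, which preserves the first inequality. For the second we distinguish two cases.

- If $H_t>-2\delta_1A_t$, then $\mathbf v_t^T\mathbf c>-2\delta_1-2R^2\delta\ge-3\delta_1$, so $\mathbf c$ is ineligible too. A subtraction raises $H_t$ only if it is made at $\mathbf r$. Therefore
$$H_{t+1}-H_t\le-L(1+q-\xi)g_t+R^2\xi g_t+Lqg_t\le-0.9Lg_t .$$
The bound in (4) decreases by at most $0.9Lg_t$.
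- If $H_t\le-2\delta_1A_t$, then $H_{t+1}\le-2\delta_1A_t+3R^2\xi A_t\le-\delta_1A_\tau$.

This proves (4). For $t=T$, the first entry of the maximum is at most $(\delta R^2-L/200)A_\tau$ by ii). For small $\delta$ we conclude
$$\mathbf v_T^T\mathbf c\le-\frac{\min\{L/400,\delta_1\}}{1.4}+2R^2\delta<-\xi .\qquad■$$

### A. Four points

Take the origin and the positive points
$$\mathbf a=(4,1,0)^T,\qquad\mathbf c=(-1,24,1)^T,\qquad\mathbf r=(-1,-24,1)^T .$$
The vector $(1,0,5)^T$ has scalar product $4$ with all three. The margin is therefore at least $2/\sqrt{26}$, and the ratio of radius to margin is below $62$.

Conditions i) and ii) hold because $\|\mathbf a\|^2=17$, $h=20$, and $L=574$. For $\mathbf v=(v_1,v_2,v_3)^T\in\mathcal Q(0)$ and $M=1-\mu_a\le3/5$ we have
$$m(\mathbf v)=6M-4-24|v_2|<-24|v_2|,\qquad\mathbf v^T\mathbf a=4(4-5M)+v_2\ge4+v_2,$$
which gives iii).

For large $T$, define
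$$N_1=S(A_T/1.4),\qquad N_2=S(A_T/1.05),\qquad\varphi(T)=1-N_1/N_2 .$$

*Theorem 2:* For all gains and schedules as in Section II there are $\xi>0$ and distributions $P_T$ on these four points such that every $\xi$-accurate rule satisfies, for all sufficiently large $T$,
$$\mathbb E_{P_T}\operatorname{err}^*(\mathbf w_T)\ge\varphi(T)/6 .$$

*Proof:* Give probability $0.49$ to each of $0$ and $\mathbf c$, probability $1/N_2$ to $\mathbf r$, and the rest to $\mathbf a$. Let $I$ be the index of the first sample equal to $\mathbf r$, and let $\tau$ be the first step with $N(\tau)\ge I$. For every $A\ge0$, the inequality $I\le S(A)$ is equivalent to $A_\tau\le A$. Hence $N_1<I\le N_2$ implies $1.05A_\tau\le A_T\le1.4A_\tau$. Moreover,
$$\Pr(N_1<I\le N_2)\ge\frac{N_2-N_1}{N_2}\left(1-\frac1{N_2}\right)^{N_2-1}\ge\frac{\varphi(T)}e.\tag{5}$$

Take $\xi$ from Lemma 4. Fix a sufficiently large $\sigma$, and then let $T$ be large. Given any value of $I$ in this range, the first $N(\sigma)$ samples are independent draws from $P_T$ conditioned on avoiding $\mathbf r$. With conditional probability at least $0.95$, they contain $\mathbf a$ and $\mathbf c$ and the positive seed is not $\mathbf r$.

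In that case $\mathbf r$ arrives $\xi$-late, and Lemma 4 gives $\mathbf w_T^T\mathbf c<0$. Every bias then misclassifies $0$ or $\mathbf c$. Finally, $0.49\cdot0.95/e>1/6$. ■

For unit gains and any fixed number of steps per sample, this lower bound tends to $1/24$.

We will need one more observation. Since $A_{t+1}/A_t\to1$, for every large $A$ there is a $T$ with $1.26A\le A_T\le1.4A$. For this $T$,
$$1-\frac{S(A)}{S(1.2A)}\le\varphi(T),\qquad S(1.2A)\le N(T).\tag{6}$$
As $S$ is monotone, $\varphi(T)\to0$ thus implies that $S$ is slowly varying.

### B. One distribution for all sample sizes

So far the distribution has depended on the sample size. This dependence can be removed if the margin of the sample is allowed to tend to zero.

*Theorem 3:* Suppose that $S$ is not slowly varying. Then there is a distribution on the unit ball of $\mathbb R^3$, labelled by a half-space and depending only on the gains and the schedule, such that every exact rule satisfies
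$$\limsup_{T\to\infty}\ \mathbb E\operatorname{err}^*(\mathbf w_T)>0 .$$

*Proof:* Put $\varepsilon_j=4^{-j}$, $s_0=1$, and $s_j=s_{j-1}\varepsilon_j^2/100$. The origin is negative. The positive points are $\mathbf c=(0,1,0)^T$ and, for $j\ge1$,
$$\mathbf a_j=s_j\left(1,\ \varepsilon_j/50,\ -2\varepsilon_j\right)^T,\qquad\mathbf r_j=\tfrac12s_j\varepsilon_j\left(\varepsilon_j,\ -1,\ 1\right)^T .$$
The half-space $x_1+x_2+2x_3>0$ labels all points correctly.

We verify the conditions of Lemma 4 for $\mathbf a=\mathbf a_j$, $\mathbf r=\mathbf r_j$, and
$$\mathcal Y^+=\{\mathbf c,\mathbf a_1,\dots,\mathbf a_j,\mathbf r_1,\dots,\mathbf r_{j-1}\}.$$
Write $s=s_j$ and $\varepsilon=\varepsilon_j$. For $i<j$ we have
$$\mathbf a_j^T\mathbf c=s\varepsilon/50,\qquad\mathbf a_j^T\mathbf a_i\ge ss_i,\qquad\mathbf a_j^T\mathbf r_i\ge ss_i\varepsilon^2 .$$
All three exceed $2s^2>\|\mathbf a_j\|^2$, which gives i). Condition ii) holds since $L=s\varepsilon/2=25h$.

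For $\mathbf v\in\mathcal Q(0)$ we have $\mu_a\ge0.4$, $\mu_r\le0.6$, and
$$v_1=s\left(\mu_a+\tfrac12\mu_r\varepsilon^2\right),\qquad-0.3s\varepsilon\le v_2\le\frac{s\varepsilon}{50},\qquad v_3=s\varepsilon\left(\tfrac12\mu_r-2\mu_a\right).$$
It follows that
$$\mathbf v^T\mathbf c+\frac{2}{s\varepsilon}\mathbf v^T\mathbf r_j=\varepsilon v_1+v_3\le s\varepsilon\left(0.3(1+\varepsilon^2)-0.4\right)<0,$$
so $m(\mathbf v)<0$. For $i<j$, the number $\mathbf v^T\mathbf r_i$ is a positive multiple of
$$\varepsilon_iv_1-v_2+v_3\ge s\varepsilon(2\mu_a-1/50)>0 .$$
For $i\le j$ we have $\mathbf v^T\mathbf a_i\ge s_is(0.4-\varepsilon\varepsilon_i)>0$. This gives iii). Let $\xi_j$ be a tolerance supplied by Lemma 4.

By the observation after (6), there is a $c_0>0$ with $\varphi(T)\ge c_0$ for infinitely many $T$. Set $P(\mathbf c)=1/3$ and $T_0=0$, and proceed recursively for $j\ge1$:

1. Put $P(\mathbf a_j)=100^{-j}/(N(T_{j-1})+1)$.
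2. Choose $\sigma_j$ such that $g_t\le\xi_jA_t$ for all $t\ge\sigma_j$, and such that $(1-P(\mathbf a_j))^{N(\sigma_j)}+(2/3)^{N(\sigma_j)}\le0.1$.
3. Choose $T_j>T_{j-1}$ with $\varphi(T_j)\ge c_0$, so large that $1.4A_{\sigma_j}\le\xi_jA_{T_j}$ and that the corresponding $N_2$ satisfies $1/N_2\le P(\mathbf a_j)$. Put $P(\mathbf r_j)=1/N_2$.

The origin receives the remaining probability, which exceeds $1/3$.

By (5), the first copy of $\mathbf r_j$ has its index in $(N_1,N_2]$ with probability at least $c_0/e$. Condition on this index. For every other sample, this multiplies the probability of each point different from $\mathbf r_j$ by a factor between $1$ and $2$. Hence $\mathcal X_{\sigma_j}$ contains $\mathbf a_j$ and $\mathbf c$ with probability at least $0.9$.

The points $\mathbf a_l,\mathbf r_l$ with $l>j$ have total mass at most $2\sum_{l>j}100^{-l}/(N(T_j)+1)$. One of them occurs in $\mathcal X_{T_j}$, seeds included, with probability below $0.01$. The positive seed equals $\mathbf r_j$ with probability at most $0.03$. Thus Lemma 4 applies with conditional probability above $1/2$, and
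$$\mathbb E\operatorname{err}^*(\mathbf w_{T_j})\ge\frac{c_0}{6e}\qquad\text{for every }j.\qquad■$$

*Remark 2:* On this distribution the exact SVM has expected error $\mathcal O(1/N)$ by the leave-one-out bound [2]. Lack of training time does not explain the failure either. In the event just considered, the margin of $\mathcal X_{T_j}$ is bounded below in terms of $j$ alone, while $T_j$ can be chosen as large as we like.

## V. The Worst-Case Learning Curve

We now use the bias derived in Section II of [1]. Thus $b_t$ is the mean of the smallest value of $\mathbf w_t^T\mathbf x$ on the positive patterns of $\mathcal X_t$ and its largest value on the negative ones.

For a given exact rule, let $E_\kappa(T)$ be the supremum of $\mathbb E\operatorname{err}(\mathbf w_T,b_T)$ over all distributions, in any dimension, that satisfy $\|\mathbf x\|\le R$ and are separable with a margin $\Delta\ge R/\kappa$. Theorem 2 shows that $E_\kappa(T)\ge\varphi(T)/6$ for $\kappa\ge62$ and large $T$.

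### A. An upper bound

*Theorem 4:* Let $\kappa\ge1$ and $\ell=\lceil300\kappa^4\rceil$. Let $\sigma$ be the last step with $A_\sigma\le A_T/\ell$, and suppose that $g_t\le A_t/\ell$ for $\sigma\le t<T$, as is the case for all large $T$. Then every exact rule satisfies
$$E_\kappa(T)\le2\ell\left(1-\frac{S(A_T/\ell)}{S(A_T)+1}\right).$$

*Proof:* Regard the test pattern as sample number $N(T)+1$, and let $\mathcal X'$ be $\mathcal X_T$ together with this pattern. Let $\mathbf p$ be the shortest vector in the convex hull of the differences of $\mathcal X'$. Its length $\rho$ lies in $[2\Delta,2R]$.

Write $\mathbf p$ as the mean of a random difference. The average of $\ell$ independent copies has expected squared length at most $\rho^2+4R^2/\ell$. Hence there are at most $2\ell$ samples which, together with the seeds, form a set $\mathcal X''$ with
$$\rho(\mathcal X'')\le\sqrt{\rho^2+4R^2/\ell}\le\rho+\frac{R^2}{\ell\Delta}.$$
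Given the seeds and the unordered sample, the order is uniformly random. So all these samples are among the first $N(\sigma)$, except with probability at most $2\ell\,(1-N(\sigma)/(N(T)+1))$. This is the claimed bound. It remains to show that the test pattern is classified correctly whenever $\mathcal X''\subseteq\mathcal X_\sigma$.

In that case, Lemma 1 with $\xi=0$, $\eta=1/\ell$, and the length $\rho(\mathcal X_\sigma)\ge2\Delta$ gives
$$\|\mathbf v_T\|\le\rho+\frac{R^2}{\ell\Delta}+\frac{9R^2}{\ell\Delta}+\frac{2R}{\ell}\le\rho+\frac{12R^2}{\ell\Delta}\le\rho+\frac{\rho^3}{200R^2}\le1.02\rho .$$
Every $\mathbf z$ in the convex hull of the differences of $\mathcal X'$ satisfies $\mathbf p^T\mathbf z\ge\rho^2$. Applied to $\mathbf v_T$, this yields
$$\|\mathbf v_T-\mathbf p\|^2\le\|\mathbf v_T\|^2-\rho^2\le\frac{\rho^4}{64R^2}.$$
For every difference $\mathbf z$ of $\mathcal X'$ we obtain
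$$\mathbf v_T^T\mathbf z\ge\rho^2-2R\|\mathbf v_T-\mathbf p\|\ge\tfrac34\rho^2 .$$

Let $U$ be the minimum of $\mathbf v_T^T\mathbf x$ on the positive patterns of $\mathcal X_T$, and let $V$ be its maximum on the negative ones. Since $\mathbf v_T$ is a convex combination of differences of $\mathcal X_T$, we have $U-V\le\|\mathbf v_T\|^2<\frac32\rho^2$. A positive test pattern therefore satisfies
$$\mathbf v_T^T\mathbf x\ge V+\tfrac34\rho^2>\frac{U+V}2=\frac{b_T}{A_T}.$$
The case of a negative test pattern is symmetric. ■

*Corollary 1:* For every exact rule and every $\kappa\ge62$, we have $E_\kappa(T)\to0$ if and only if $S$ is slowly varying.

*Proof:* Sufficiency follows from Theorem 4. Necessity follows from Theorem 2 and (6). ■

### B. On more training per sample

The first possible repair keeps the rules of [1] and trains for longer between arrivals.

*Corollary 2:* Consider an exact rule with unit gains, and let $\kappa\ge62$ and $0<\beta\le1$. If $E_\kappa(T)=\mathcal O(N(T)^{-\beta})$ as $T$ runs through all steps, then $T\ge\exp(c\,N(T)^\beta)$ for some $c>0$ and all large $T$. Conversely, the schedule $N(t)=\lfloor(\ln(t+1))^{1/\beta}\rfloor$ achieves this error.

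*Proof:* By Theorem 2 and (6), $x=S(A)/S(1.2A)$ satisfies $1-x=\mathcal O(S(1.2A)^{-\beta})$. Since $x^\beta\ge x$, we get
$$S(1.2A)^\beta-S(A)^\beta=\mathcal O(1).$$
Summing along a geometric sequence gives $S(A)^\beta=\mathcal O(\ln A)$, and $A_T=T$ proves the first claim. For the stated schedule, Theorem 4 gives $E_\kappa(T)=\mathcal O(1/\ln T+1/N(T))=\mathcal O(N(T)^{-\beta})$. ■

### C. On other step sizes

The second possible repair keeps a fixed number $k$ of steps per sample and changes the gains. By the *margin error* we mean the relative deviation $(\Delta^*-\Delta_t)/\Delta^*$ from the maximum margin, as in [1].

*Corollary 3:* Let $N(t)=t/k+\mathcal O(1)$, $\kappa\ge62$, and $0<\beta\le1$. If an exact rule has margin error $\mathcal O(t^{-\beta})$ on every fixed finite separable training set, then
$$E_\kappa(T)=\Omega\left(N(T)^{\beta-1}\right).$$
Conversely, there is an exact rule with this margin rate and $E_\kappa(T)=\mathcal O(N(T)^{\beta-1})$.

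*Proof:* We first bound the gains with an oscillation argument of the kind used in [1] and [7]. Take the positive patterns $(\pm1,1)^T$ and the negative pattern $0$. Then $\mathbf w_t=(u_t,A_t)^T$, and the margin error is
$$1-\frac{A_t-|u_t|}{\sqrt{A_t^2+u_t^2}}\ge\frac{|u_t|}{A_t}.$$
Every step changes $u_t$ by at least $g_t$. Hence $g_t/A_{t+1}=\mathcal O(t^{-\beta})$ and $\ln(A_{t+1}/A_t)=\mathcal O(t^{-\beta})$.

Let $t_1$ and $t_2$ be the last steps with $A_t\le A_T/1.4$ and $A_t\le A_T/1.05$, respectively. Since $A_{t_2}/A_{t_1}\to4/3$, we have $t_2-t_1=\Omega(t_1^\beta)$, which tends to infinity. Therefore
$$\varphi(T)=\Omega(1-t_1/t_2)=\Omega(t_1^{\beta-1})=\Omega(T^{\beta-1}),$$
and Theorem 2 gives the lower bound.

For the converse take $q=0$. If $\beta=1$, use unit gains, for which the error bound is trivial. If $\beta<1$, put $A_t=\exp(t^{1-\beta})$ for $t\ge1$. In Theorem 4 we then have $T-\sigma=\mathcal O(T^\beta)$, so $E_\kappa(T)=\mathcal O(T^{\beta-1})$.

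For the margin rate we use the weighted cycling theorem of Harks ([8], Corollary 1, restated as Theorem 3 of [7]) in the following form. For a finite set $\mathcal U$ with $0\in\operatorname{conv}\mathcal U$ there is a constant $C_{\mathcal U}$ such that every finite or infinite recursion
$$\mathbf d_{t+1}=\mathbf d_t+g_t\mathbf s_t,\qquad\mathbf s_t\in\arg\min_{\mathbf s\in\mathcal U}\mathbf d_t^T\mathbf s,\qquad0\le g_t\le G,\qquad t\ge t_0,$$
satisfies $\|\mathbf d_t\|\le C_{\mathcal U}(G+\|\mathbf d_{t_0}\|)$.

Fix a training set, and let $\mathbf p$ be the shortest vector in the convex hull of its differences. Lemma 1 gives $\|\mathbf v_t\|\to\|\mathbf p\|$ and hence $\mathbf v_t\to\mathbf p$. From some step $t_0$ on, the selected difference therefore belongs to the set $\mathcal F$ of differences with $\mathbf p^T\mathbf z=\|\mathbf p\|^2$. We have $\mathbf p\in\operatorname{conv}\mathcal F$, and $\mathcal U=\mathcal F-\mathbf p$ is orthogonal to $\mathbf p$. So the theorem applies to $\mathbf d_t=\mathbf w_t-A_t\mathbf p$ and gives
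$$\|\mathbf v_T-\mathbf p\|=\mathcal O\Big(\max_{t<T}g_t/A_T\Big)=\mathcal O(T^{-\beta}).$$
The margin is a Lipschitz function of $\mathbf v$ near $\mathbf p$, which concludes the proof. ■

## VI. Soft Margins, Kernels, and Gradient Descent

Theorems 1 and 2 were proved for $\xi$-accurate rules. This extends them to three further algorithms.

### A. SoftDoubleMaxMinOver

With the linear kernel, this algorithm selects the pattern that minimizes the overlap plus $n_i/C$. Since $0\le n_i\le A_t$, it is $(1/C)$-accurate. Both theorems thus hold for all $C$ above a threshold that does not depend on the sample size. Multiplying all points by $\lambda$ has the same effect on the run as multiplying $C$ by $\lambda^2$. After rescaling the examples, the theorems therefore hold for any given $C>0$.

### B. Gaussian kernels

Let $K(\mathbf x,\mathbf x')=\exp(-\gamma\|\mathbf x-\mathbf x'\|^2)$ and $F_t(\mathbf x)=\sum_iy_in_iK(\mathbf x_i,\mathbf x)$. We keep $\mathbf v_t$ as an auxiliary vector in input space. From $\sum_iy_in_i=0$ and $0\le e^{-s}-1+s\le s^2/2$ for $s\ge0$ we obtain, for points of norm at most $R$,
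$$\left|\frac{F_t(\mathbf x)-F_t(\mathbf x')}{2\gamma A_t}-\mathbf v_t^T(\mathbf x-\mathbf x')\right|\le8\gamma R^4 .$$
Suppose that $8\gamma R^4+1/(2\gamma C)\le\xi$, where $C=\infty$ denotes the hard margin. Then the kernel run is a $\xi$-accurate run in input space. Lemmas 3 and 4 reverse a pair of points by more than $\xi$, so $F_t$ reverses the same pair. Hence both theorems hold for the kernel classifier with any threshold.

### C. Normalized gradient descent

Let $\Lambda^\pm(\mathbf w)$ be the sums of $\exp(-y_i\mathbf w^T\mathbf x_i)$ over the two classes of $\mathcal X_t$. The exponential loss, minimized over the bias, equals $\Lambda=2\sqrt{\Lambda^+\Lambda^-}$. The step
$$\mathbf w\leftarrow\mathbf w-2g_t\nabla\Lambda/\Lambda$$
distributes the amount $g_t$ over each class in proportion to $\exp(-y_i\mathbf w^T\mathbf x_i)$. Ineligible patterns receive a fraction of at most $(N(t)+1)e^{-\xi A_t}$. If $\ln N(t)=o(A_t)$, the rule is therefore $\xi$-accurate for every $\xi>0$, and both theorems apply.

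## VII. Conclusions

The convergence of DoubleMinOver and DoubleMaxMinOver on a fixed training set does not extend to a uniform learning guarantee for their incremental mode. With a fixed number of steps per sample, one rare pattern can keep the test error near $1/2$ during almost the entire run, whichever patterns are forgotten.

For the exact rules of Section II, worst-case learning at a fixed ratio $\kappa\ge62$ of radius to margin takes place precisely when the sample size varies slowly with the total gain. With a fixed number of steps per sample, the exponents of the margin rate and of the learning curve sum to at most one, and this bound is attained for every margin exponent in $(0,1]$. The $\mathcal O(t^{-1})$ rate of [1] is the extreme case, in which the worst-case test error does not tend to zero.

These bounds concern prescribed gains and uninterrupted runs. They do not cover line searches or restarts. Indeed, the proof of Theorem 4 also applies to a fresh run on $N$ fixed samples, and it gives an error of at most $2\ell/(N+1)$ after $\ell^2$ unit steps. Restarting whenever the sample has doubled, and predicting with the last completed run, therefore restores an $\mathcal O(1/N)$ error at a fixed margin. We have not optimized the dependence on $\kappa$.
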